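\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{The clock and the exact timestep threshold of recycled Krylov ETD1 for symmetric semilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Krylov recycling scheme of Lord and Stone was analysed under the assumption that the Krylov error is negligible. We determine what it computes without that assumption. We treat $u'=Lu+F(u)$ with $L$ symmetric negative semidefinite and $F$ globally Lipschitz, in exact arithmetic, for any Krylov dimension $m$ and any number of substeps. For data of bounded energy the iterates approximate the true solution at times $s_n\le n\Delta t$ that can be read off from the Ritz values. The error is $O(\Delta t^{1/2})$ pointwise and $O(\Delta t)$ in mean square over time, with no restriction on $\Delta t\|L\|$. For smooth, non-stationary data, with $O(\Delta t)$ starting errors allowed, the worst-case speed of this clock as $\Delta t\to0$ is exactly $\min\{1,2m^2/(\Delta t\|L\|)\}$. At the nominal times $n\Delta t$ the scheme therefore converges uniformly over this class precisely in the range $\Delta t\|L\|\le2m^2$, the stability range of the optimal Chebyshev method. It is first order if $2$ is replaced by any smaller constant.
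\end{abstract}
\end{frontmatter}

\section{Introduction}

We study timestepping for the semilinear system
\begin{equation}\label{ode}
\frac{du}{dt}=Lu+F(u),\qquad u(t)\in\mathbb{R}^N,
\end{equation}
where $L$ is symmetric negative semidefinite and $F$ is globally Lipschitz with constant $\Lambda$. Discretised reaction-diffusion equations are the standard source of such systems, and $\|L\|$ then grows without bound as the mesh is refined. The exponential integrator ETD1 requires the action of $\varphi_1(\Delta tL)$, where $\varphi_1(z)=(e^z-1)/z$, and this is commonly approximated by Krylov projection \cite{saad,HL}.

Lord and Stone \cite{LS} use one projection for $S$ substeps. Write $h=\Delta t$, $\delta t=h/S$, $t_n=nh$ and $g_n=Lu_n+F(u_n)$. Let the columns of $V_m$ be an orthonormal basis of $\K=\mathrm{span}\{g_n,Lg_n,\dots,L^{m-1}g_n\}$, and let $H_m=V_m^TLV_m$. Their scheme is
\begin{equation}\label{scheme}
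u_{n+\frac{j+1}{S}}=u_{n+\frac jS}+\delta t\,V_m\varphi_1(\delta tH_m)V_m^T\Big(Lu_{n+\frac jS}+F\big(u_{n+\frac jS}\big)\Big),\quad 0\le j<S.
\end{equation}
For $S=1$ this is the usual Krylov implementation of ETD1. The local error analysis in \cite{LS} assumes that the Krylov error is negligible. The experiments there keep $m$ fixed, and in two advection-diffusion examples they show a threshold in $h$ above which the predicted behaviour is lost. This suggests a question that is already of interest for symmetric $L$: where is the threshold, and what does the scheme compute beyond it?

The answer is that the scheme continues to follow the correct trajectory, but may do so too slowly. We attach to each step a number $\tau_n\in(0,1]$, computed from $H_m$ alone, and call $s_n=h(\tau_0+\dots+\tau_{n-1})$ the \emph{clock} of the scheme. We prove the following, with constants independent of $N$, $\|L\|$, $m$ and $S$.
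\begin{itemize}
\item For data of bounded energy, $u_n=u(s_n)+O(h^{1/2})$, and the error is $O(h)$ in mean square over time. No restriction on $h\|L\|$ is needed (Theorem \ref{thm:clock}).
\item For smooth, non-stationary data the clock runs at a speed of at least $\min\{1,2m^2/(h\|L\|)\}$, up to a delay $O(h^{1/4})$ (Theorem \ref{thm:speed}). If $h\|L\|\le2(1-\varepsilon)m^2$, then $u_n=u(t_n)+O(h/\varepsilon)$ (Theorem \ref{thm:first}).
\item The bound on the speed is attained for every $m$ and $S$, by a smooth solution with an $O(h)$ starting error (Theorem \ref{thm:example}). For this class of data the threshold is thus exactly $h\|L\|=2m^2$.
\end{itemize}
The number $2m^2$ is the length of the longest real stability interval of a consistent polynomial of degree $m$. It is attained by the first order Chebyshev method \cite{verwer}, which must be supplied with a bound on $\|L\|$. Scheme \eqref{scheme}, read on its own clock, needs asymptotically no more steps than that method and uses no such bound.

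The a priori Krylov bounds of \cite{HL} decay like $\exp(-cm^2/(h\|L\|))$ in the relevant range, so at fixed $h\|L\|$ they make the Krylov error small only if $m$ grows. Adaptive codes change $m$ or shorten the step until an error estimate is met \cite{NW,BK}. For small fixed $m$, classical order conditions are derived in \cite{TS}, where stability is left for separate study, and a step control for stability is given in \cite{BSV}. The recent method of \cite{LT} combines Lanczos data with stabilised polynomials and requires a bound on the spectrum. Rational Runge--Kutta methods are an older class of explicit schemes that can be unconditionally stable \cite{hairer} and yet unsuitable for stiff systems \cite{sottas}.

Reassigning the time of an iterate is a known idea. It is used in relaxation Runge--Kutta methods \cite{ketcheson} and in the interpretation of gradient descent as Euler's method \cite{ascher}, which covers the meaning of our clock when $m=S=1$. Closest to our definition is \cite{HRS}, where the statistical risk of unrestarted conjugate gradients is bounded by that of gradient flow, at a time determined by the slope of the residual polynomial at zero. To our knowledge, neither convergence along the clock for general $m$ nor its exact speed has been established before.

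Section \ref{sec:step} defines the clock and analyses one step. Section \ref{sec:conv} proves convergence along the clock, and Section \ref{sec:speed} bounds its speed. Section \ref{sec:ex} gives the example that attains the bound.

\section{The Krylov step and its clock}\label{sec:step}

We work in exact arithmetic with the Euclidean norm, which a rescaling of $u$ turns into a discrete $L^2$ norm. Put
\[
A=-L,\quad \|v\|_A^2=\ip{Av}{v},\quad \|v\|_*^2=h\ip{v}{(I+hA)^{-1}v},\quad \phi(x)=\frac{1-e^{-x}}{x}.
\]
Then $\|v\|_*\le h^{1/2}\|v\|$ and $\|Av\|_*\le\|v\|_A$. We write $T_m$ for the Chebyshev polynomial of degree $m$, and omit the index $n$ when discussing a single step.

Let $P=V_mV_m^T$, and let $B=PA|_\K$ be the operator represented by $-H_m$. The eigenvalues $\theta_1\le\dots\le\theta_m$ of $hB$ are the Ritz values of $hA$, and they lie in $[0,h\|L\|]$. If $\dim\K<m$, then $\K$ is invariant and we complete the list with zeros. Let $p_n$ be the polynomial of degree less than $m$ that interpolates $\phi$ at these points, in the Hermite sense if they repeat. We define
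\begin{equation}\label{clock}
\tau_n=p_n(0),\qquad k_n=h\tau_n,\qquad s_0=0,\qquad s_{n+1}=s_n+k_n.
\end{equation}
No further products with $L$ are needed to evaluate \eqref{clock}.

For a function $q$ let $\mu(q)=h\ip{g}{q(hA)g}$ and $\mu_m(q)=h\ip{g}{q(hB)g}$. We use two standard properties of Krylov projection \cite{saad,GM}: for polynomials $q$,
\begin{equation}\label{gauss}
q(hA)g=q(hB)g\ \text{ if }\deg q\le m-1,\qquad \mu(q)=\mu_m(q)\ \text{ if }\deg q\le2m-1.
\end{equation}

\begin{lemma}\label{lem:newton}
Let $f$ be smooth on $[0,\infty)$ with $(-1)^jf^{(j)}\ge0$ for all $j\geq0$, and let $q$ be its interpolating polynomial at nodes $0\le\theta_1\le\dots\le\theta_m$. On $[0,\theta_1]$, $q$ is nonincreasing and $f(\theta_1)\le q\le f$.
\end{lemma}
\begin{proof}
The divided differences of $f$ alternate in sign. Hence on $[0,\theta_1]$ every term of Newton's formula is nonnegative and nonincreasing, and the remainder is nonnegative.
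\end{proof}

The lemma applies to $\phi(x)=\int_0^1e^{-tx}dt$, so that
\begin{equation}\label{tau}
\phi(h\|L\|)\le\phi(\theta_i)\le\tau\le1\qquad\text{for all }i.
\end{equation}
In particular $s_n\le t_n$ and $s_n\to\infty$. The increment for $S=1$, and the energy it dissipates when $F$ is constant, are
\[
y=h\phi(hB)g=hp(hA)g,\qquad D=\ip gy-\tfrac12\|y\|_A^2=\mu_m(\phi(2x)).
\]
The last equality uses $\phi(2x)=\phi(x)(1+e^{-x})/2$.

\begin{lemma}\label{lem:step}
The following hold.
\begin{enumerate}
\item[(a)] $\|y\|^2\le2kD$ and $(1-\tau)D\le\|y\|_A^2\le2D$.
\item[(b)] $y=k(g-A\bar y)$ for some $\bar y$ with $\|\bar y\|\le\|y\|$ and $\|\bar y\|_A\le\|y\|_A$.
\item[(c)] $D\le\|g\|_*^2$. If $h\|L\|\le2m^2$, then also $D\ge\frac38\|g\|_*^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|y\|^2=h\mu_m(\phi^2)$ and $\|y\|_A^2=\mu_m(x\phi^2)$. Part (a) follows from \eqref{tau} and the scalar inequalities
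\[
\phi(2x)\le\phi(x)\le2\phi(2x),\qquad 1-\phi(x)\le x\phi(x)\le1.
\]

For (b), let $r(x)=(1-p(x)/\tau)/x$, a polynomial of degree less than $m$. By \eqref{gauss}, $\bar y=hr(hB)g$ satisfies $g-A\bar y=p(hA)g/\tau=y/k$. At a positive Ritz value $\theta$, \eqref{tau} gives
\[
0\le r(\theta)\le(1-\phi(\theta))/\theta\le\phi(\theta).
\]
Since $\ker B\subset\ker A$, we may discard the component of $\bar y$ in $\ker B$. Both norm bounds follow.

For (c), note that $\frac1{2(1+x)}\le\phi(2x)\le\frac1{1+x}$. Also $\mu_m(\frac1{1+x})\le\mu(\frac1{1+x})=\|g\|_*^2$, because these are the maxima of $h(2\ip gv-\ip v{(I+hA)v})$ over $\K$ and $\mathbb{R}^N$ respectively. Finally, $Z(x)=T_m(1-x/m^2)/T_m(1+1/m^2)$ satisfies $Z(-1)=1$ and $|Z|\le\frac12$ on $[0,2m^2]$. Thus $q=(1-Z^2)/(1+x)$ is a polynomial of degree $2m-1$, and $2D\ge\mu_m(q)=\mu(q)\ge\frac34\|g\|_*^2$ when $h\|L\|\le2m^2$.
\end{proof}

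The effect of the recycled substeps is small relative to $y$, whatever the value of $S$.

\begin{lemma}\label{lem:rec}
Let $h\Lambda\le\frac1{10}$ and write $v_n=u_{n+1}-u_n=y_n+z_n$. Then
\begin{equation}\label{z}
\|z_n\|\le2h\Lambda\|y_n\|,\qquad \|z_n\|_A^2\le2h\Lambda^2\|y_n\|^2,\qquad \|v_n\|\le2\|y_n\|,
\end{equation}
and
\begin{equation}\label{energy}
\Big|\tfrac12\|u_{n+1}\|_A^2-\tfrac12\|u_n\|_A^2-\ip{F(u_n)}{v_n}+D_n\Big|\le5h\Lambda D_n.
\end{equation}
\end{lemma}
\begin{proof}
The vectors $u_{n+j/S}-u_n$ are the values at $t=j\delta t$ of the solution in $\K$ of $Y'+BY=g+f$, $Y(0)=0$, where $f=P(F(u_{n+j/S})-F(u_n))$ on the substep starting at $j\delta t$. Write $Y(t)=t\phi(tB)g+z(t)$, so that $z'+Bz=f$. Since $\|t\phi(tB)g\|\le\|y\|$ for $t\le h$, we have
\[
\max\|z\|\le h\max\|f\|\le h\Lambda(\|y\|+\max\|z\|).
\]
Hence $\max\|z\|\le2h\Lambda\|y\|$ and $\|f\|\le2\Lambda\|y\|$. Together with $\frac d{dt}\|z\|_A^2=2\ip{Bz}{f-Bz}\le\frac12\|f\|^2$, this proves \eqref{z}.

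The expression inside the modulus in \eqref{energy} equals $-\ip{g-By}{z_n}+\frac12\|z_n\|_A^2$. Here $\|g-By\|=\|e^{-hB}g\|\le\|y\|/h$. The modulus is therefore at most $\frac52\Lambda\|y\|^2\le5h\Lambda D$.
\end{proof}

\section{Convergence along the clock}\label{sec:conv}

Let $U$ be the piecewise linear function with $U(s_n)=u_n$. Put $e=U-u$ and $e_n=e(s_n)$. In place of an assumption on the Krylov error we make one on the data.

\begin{assumption}\label{A1}
$\|u(0)\|_A+\|F(u(0))\|\le M$, and the starting error satisfies $\|e_0\|\le Mh$ and $\|e_0\|_A\le Mh^{1/2}$.
\end{assumption}

Fix $T>0$. In what follows $h\le h_0$, and $h_0\in(0,1]$, the generic constant $C$ and the constants in $O(\cdot)$ depend only on $T$, $\Lambda$ and $M$. We consider indices up to the first $n$ with $s_n>T$, so that always $s_n\le T+1$.

\begin{lemma}\label{lem:apriori}
Under Assumption \ref{A1}, $\sum_{l<n}D_l\le C$ and $\sum_{l<n}\|y_l\|\le C$.
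\end{lemma}
\begin{proof}
Let $\mathcal D_n=\sum_{l<n}D_l$. Since $\|v_l\|^2\le8k_lD_l$, we have $\|u_n-u_0\|^2\le8s_n\mathcal D_n$ and $\ip{F(u_l)}{v_l}\le\frac14D_l+8k_l\|F(u_l)\|^2$. Summing \eqref{energy} gives
\[
\mathcal D_n\le2\|u_0\|_A^2+32\sum_{l<n}k_l\|F(u_l)\|^2\le C+C\sum_{l<n}k_l\mathcal D_l.
\]
The discrete Gronwall lemma bounds $\mathcal D_n$, and $\sum_{l<n}\|y_l\|\le(2s_n\mathcal D_n)^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:clock}
Under Assumption \ref{A1}, for all $m,S\ge1$ and all values of $h\|L\|$,
\[
\max_{0\le s\le T}\|e(s)\|^2+\int_0^T\|e\|_A^2\,ds\le Ch,\qquad \int_0^T\|e\|^2\,ds\le Ch^2.
\]
\end{theorem}
\begin{proof}
On $(s_l,s_{l+1})$, Lemma \ref{lem:step}(b) gives $U'=-A(u_l+\bar y_l)+F(u_l)+z_l/k_l$. Therefore
\[
e'+Ae=A\eta+b,\qquad \eta=U-u_l-\bar y_l,\qquad \|b\|\le\Lambda\|e\|+\beta,
\]
where $\beta=\Lambda\|v_l\|+\|z_l\|/k_l$. By Lemmas \ref{lem:step}--\ref{lem:rec} and \ref{lem:apriori},
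\[
\int_0^{s_n}(\beta^2+\|\eta\|^2)\,ds\le Ch^2\sum_{l<n}D_l\le Ch^2,\qquad
\int_0^{s_n}\|\eta\|_A^2\,ds\le Ch\sum_{l<n}\|y_l\|_A^2+Ch^2.
\]
Testing the error equation with $e$ gives $\frac d{ds}\|e\|^2+\|e\|_A^2\le\|\eta\|_A^2+(2\Lambda+1)\|e\|^2+\beta^2$. By Gronwall's lemma,
\begin{equation}\label{err}
\max_{s\le s_n}\|e\|^2+\int_0^{s_n}\|e\|_A^2\,ds\le Ch^2+Ch\sum_{l<n}\|y_l\|_A^2.
\end{equation}
The first estimate follows because $\|y_l\|_A^2\le2D_l$.

For the second, let $\tilde e'+A\tilde e=A\eta$ with $\tilde e(0)=0$. In an eigenspace of $A$ with eigenvalue $\alpha$, $\tilde e$ is the convolution of $\eta$ with $\alpha e^{-\alpha s}$, a kernel of mass at most one. Hence $\int_0^T\|\tilde e\|^2\le\int_0^T\|\eta\|^2\le Ch^2$. Moreover
\[
\|(e-\tilde e)(s)\|\le\|e_0\|+\int_0^s\big(\Lambda\|e-\tilde e\|+\Lambda\|\tilde e\|+\beta\big),
\]
so $\|e-\tilde e\|\le Ch$ on $[0,T]$.
\end{proof}

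\section{The speed of the clock}\label{sec:speed}

Theorem \ref{thm:clock} does not say how many steps are needed to reach a given time. The stepwise bound \eqref{tau} is too weak for this purpose, and we shall bound the average of $\tau_n$ with a Lyapunov function.

\subsection{Two comparison polynomials}

Let $0<\kappa\le1.01$ and $\frac12\le\lambda\le1$, with $\sigma=\lambda\kappa\le1$. Put
\[
\rho=\frac{2m^2}\kappa,\qquad Q(x)=1-\lambda+\lambda T_m\Big(1-\frac{2x}\rho\Big),\qquad x_j=\rho\sin^2\frac{j\pi}{2m}\quad(0\le j\le m).
\]
Then $Q(x_j)=1$ for even $j$ and $Q(x_j)=1-2\lambda\le0$ for odd $j$. Also $Q$ decreases on $[0,x_1]$, and $x_1\ge2/\kappa>1$. On $[-1,1]$ we have $|T_m'|\le T_m'(1)=m^2$ and $|T_m''|\le T_m''(1)=m^2(m^2-1)/3$. It follows that
\begin{equation}\label{Q}
1-\sigma x\le Q(x)\le1-\sigma x+\sigma\kappa x^2/6\qquad(0\le x\le\rho).
\end{equation}
As $x_1,\dots,x_{m-1}$ are the zeros of $Q'$,
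\begin{equation}\label{sum}
\sum_{j=1}^{m-1}\frac1{x_j}=-\frac{Q''(0)}{Q'(0)}=\frac\kappa3\Big(1-\frac1{m^2}\Big).
\end{equation}
The central step is to enclose $e^{-x}$ between $Q$ and a bounded polynomial of lower degree.

\begin{lemma}\label{lem:J}
There is a polynomial $J$ of degree less than $m$ such that
\begin{enumerate}
\item[(a)] $(e^{-x}-Q(x))(e^{-x}-J(x))\le0$ on $[0,\rho]$;
\item[(b)] $\max\{0,J(0)-x\}\le J(x)\le J(0)\le\sigma$ on $[0,x_1]$;
\item[(c)] $|J(x)|\le0.99$ on $(x_1,\rho]$.
\end{enumerate}
If $\sigma=1$, then $J(0)=1$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma<1$. The function $Q-e^{-x}$ is positive for small $x>0$ and has sign $(-1)^j$ at $x_j$ for $j\ge1$. Choose a zero $\xi_j\in(x_{j-1},x_j)$ for each $j=1,\dots,m$, and put $\Pi(x)=\prod_j(1-x/\xi_j)$. Let $X=X_1+\dots+X_m$, where the $X_j$ are independent exponential random variables with rates $\xi_j$. Define
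\[
c=\mathbb P(X\le1),\qquad \omega(x)=\Ex\big[e^{-x(1-X)}\,\big|\,X\le1\big],\qquad J=e^{-x}-c\,\Pi\,\omega.
\]
For $x<\xi_1$ we have $\Ex e^{xX}=1/\Pi(x)$, and so $J(x)=\Pi(x)\Ex[e^{x(X-1)};X>1]$. The density of $X$ is a linear combination of the functions $e^{-\xi_jt}$, so this expectation is a linear combination of the $1/(\xi_j-x)$. Since $J$ is entire, it is a polynomial of degree less than $m$. It interpolates $e^{-x}$ at the $\xi_j$, and $J(0)=1-c$. The polynomial $J+c\Pi$ agrees with $Q$ at $0,\xi_1,\dots,\xi_m$ and therefore equals $Q$. Thus
\begin{equation}\label{split}
e^{-x}-J=c\,\Pi\,\omega,\qquad Q-e^{-x}=c\,\Pi\,(1-\omega).
\end{equation}
As $0<\omega\le1$ for $x\ge0$, this proves (a).

Differentiating the second identity at zero gives $1-\sigma=c\,\Ex[1-X\mid X\le1]\le c$, that is, $J(0)\le\sigma$. On $[0,x_1]$ we have $\Pi\le1$, so $J\ge e^{-x}-c\ge J(0)-x$. On $[0,\xi_1]$, Lemma \ref{lem:newton} gives $e^{-\xi_1}\le J\le J(0)$. On $[\xi_1,x_1]$ we have $\Pi\le0$, so $J\ge e^{-x}>0$. To bound $J$ above there, write $J=e^{-\xi_1}-(x-\xi_1)q$. Here $q=0$ if $m=1$, and otherwise $q$ interpolates $\int_0^1e^{-(1-t)\xi_1-tx}dt$ at $\xi_2,\dots,\xi_m$. By Lemma \ref{lem:newton}, $q\ge0$ on $[0,\xi_2]$. Hence $J\le e^{-\xi_1}\le J(0)$ on $[\xi_1,x_1]$, and (b) is proved.

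Part (c) is empty for $m=1$, so let $m\ge2$ and $X'=X-X_1$. Condition on $X'=t<1$ and $X\le1$. Then $X_1$ has a decreasing density on $[0,1-t]$, while $e^{-x(1-t-X_1)}$ increases with $X_1$. The conditional mean of this exponential is therefore at most its uniform average, which by convexity of $\phi$ satisfies
\[
\phi((1-t)x)\le(1-t)\phi(x)+t.
\]
Also $\Ex[X'\mid X\le1]\le\Ex X'$, because $\mathbb P(X\le1\mid X'=t)$ is nonincreasing in $t$. Now $\Ex X'=\sum_{j\ge2}1/\xi_j\le\sum_{j<m}1/x_j$ and $\phi(x)\le1/x$. Using \eqref{sum}, for $x\ge x_1$ we obtain
\[
1-\omega(x)\ge(1-\phi(x))(1-\Ex X')\ge\Big(1-\frac1{x_1}\Big)\Big(1-\frac\kappa3\Big(1-\frac1{m^2}\Big)\Big).
\]
For $m=2$ we have $x_1=4/\kappa$, and the right side is $(1-\kappa/4)^2>0.55$. For $m\ge3$ we have $x_1\ge4.5/\kappa$, and it is at least $(1-\kappa/4.5)(1-\kappa/3)>0.514$. In both cases $e^{-x}<0.02$. By \eqref{split} and $|Q|\le1$,
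\[
|J|\le e^{-x}+(1+e^{-x})\frac{\omega}{1-\omega}=\frac{\omega+e^{-x}}{1-\omega}\le\frac{0.506}{0.514}<0.99.
\]

For $\sigma=1$, keep $\kappa$ fixed and let $\lambda$ increase to $1/\kappa$. The polynomials $J$ are uniformly bounded on $[0,\rho]$, so a subsequence converges, and the limit satisfies (a)--(c). By \eqref{Q}, $Q<e^{-x}$ for small $x>0$. Then (a) forces $J\ge e^{-x}$ for such $x$, and $J(0)=1$.
\end{proof}

Set $c=1-J(0)\ge1-\sigma$ and
\[
w(x)=\frac{J(0)-Q(x)J(x)}{2x},\qquad W(v)=h\ip v{w(hA)v}.
\]
For $x\le1$, \eqref{Q} and Lemma \ref{lem:J}(b) give $0\le(J(0)-J)+J(1-Q)\le2x$. For $1\le x\le\rho$ we have $|Q|,|J|\le1$. Hence
\begin{equation}\label{w}
|w(x)|\le\frac2{1+x}\qquad(0\le x\le\rho).
\end{equation}
For a given step let $R(x)=1-xp(x)$ and $\hat g=g-Ay=R(hA)g$. Since $g_{n+1}-\hat g_n=-Az_n+F(u_{n+1})-F(u_n)$, \eqref{z} gives
\begin{equation}\label{ghat}
\|g_{n+1}-\hat g_n\|_*\le4\Lambda h^{1/2}\|y_n\|.
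\end{equation}
The next argument uses Gauss quadrature in the manner of the Chebyshev--Markov--Stieltjes inequalities.

\begin{lemma}\label{lem:lyap}
If $h\|L\|\le\rho$, then $W(\hat g)-W(g)+\mu(\Gamma)\le cD$, where
\[
\Gamma=\frac{(1+Q)(1+J)(1-R)^2+(1-Q)(1-J)(1+R)^2}{4x}\ge0\quad\text{on }[0,\rho].
\]
\end{lemma}
\begin{proof}
The polynomial $q=(R-Q)(R-J)/x$ has degree at most $2m-1$. At a positive Ritz value $R=e^{-x}$, so $q\le0$ there by Lemma \ref{lem:J}(a). If zero is a Ritz value, then $\tau=1$ and $q(0)=(\sigma-1)c\le0$. Thus $\mu(q)=\mu_m(q)\le0$. Direct expansion gives
\[
q=\frac{1-QJ}{2x}(R^2-1)+\Gamma=w\,(R^2-1)-c\,\frac{p\,(1+R)}2+\Gamma.
\]
It remains to note that $\mu(w(R^2-1))=W(\hat g)-W(g)$, and that $\mu(p(1+R)/2)=D$ by \eqref{gauss}.
\end{proof}

\subsection{The lower bound on the speed}

We now require a smooth initial velocity that is not too small.

\begin{assumption}\label{A2}
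$M^{-1}\le\|u'(0)\|\le M$ and $\|u'(0)\|_A\le M$.
\end{assumption}

Put $a(s)=\|u'(s)\|^2$. Almost everywhere $u''+Au'=f$, where $f=\frac d{ds}F(u)$ satisfies $\|f\|\le\Lambda\|u'\|$. The quotient $\nu=\|u'\|_A^2/a$ obeys
\[
\nu'=\frac2a\ip{Au'-\nu u'}{f-(Au'-\nu u')}\le\frac{\Lambda^2}2,
\]
and $|a'|\le2(\nu+\Lambda)a$. Consequently
\begin{equation}\label{reg}
a+a^{-1}+|a'|+\|u'\|_A\le C\qquad\text{a.e.\ on }[0,T+1].
\end{equation}

\begin{lemma}\label{lem:E}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $E_n=\int_0^{s_n}a\,ds-\sum_{l<n}D_l$. Then
\[
|E_n|+\|g_n\|_*^2\le Ch^{1/2},\qquad \ip{g_n}{(I-hA)_+g_n}\ge a(s_n)-Ch^{1/4},
\]
where $(\cdot)_+$ denotes the positive part.
\end{lemma}
\begin{proof}
Compare the sum of \eqref{energy} with the identity $a=-\frac12\frac d{ds}\|u\|_A^2+\ip{F(u)}{u'}$, and integrate $\ip{F(u)}{e'}$ by parts. This gives
\begin{align*}
E_n={}&\Big[\tfrac12\|e\|_A^2-\ip{u'}e\Big]_0^{s_n}+\int_0^{s_n}\ip fe\,ds\\
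&+\sum_{l<n}\int_{s_l}^{s_{l+1}}\ip{F(u)-F(u_l)}{U'}\,ds+O(h).
\end{align*}
We have $\|e\|\le Ch^{1/2}$ by \eqref{err}, and $\int\|U'\|\le C$ by Lemma \ref{lem:apriori}. Hence
\begin{equation}\label{E}
E_n=\tfrac12\|e_n\|_A^2+O(h^{1/2}).
\end{equation}
On $[s_l,s_{l+1}]$ we have $\|e_l\|_A^2\le C(\|e(s)\|_A^2+D_l+h^2)$, so \eqref{err} gives $\sum_{l<n}k_l\|e_l\|_A^2\le Ch$. It follows that some $l\le n$ satisfies $s_n-s_l\le2h^{1/2}$ and $\|e_l\|_A^2\le Ch^{1/2}$. Indeed, either $l=0$ will do, or the steps starting in $[s_n-2h^{1/2},s_n)$ have total length at least $h^{1/2}$. Since the $D_j$ are nonnegative, $E_n\le E_l+C(s_n-s_l)$. Applying \eqref{E} at $l$ and at $n$ gives $|E_n|+\|e_n\|_A^2\le Ch^{1/2}$.

With $u'=u'(s_n)$ we have $\|g_n-u'+Ae_n\|\le\Lambda\|e_n\|$, which yields the bound on $\|g_n\|_*$. Finally, for $\chi=(I-hA)_+$,
\begin{align*}
\ip{g_n}{\chi g_n}&\ge\ip{u'}{\chi u'}+2\ip{g_n-u'}{\chi u'}\\
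&\ge a(s_n)-h\|u'\|_A^2-2\|e_n\|_A\|u'\|_A-2\Lambda\|e_n\|\|u'\|,
\end{align*}
and \eqref{reg} completes the proof.
\end{proof}

\begin{theorem}\label{thm:speed}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $\kappa_*=\min\{1,2m^2/(h\|L\|)\}$. For all $m,S\ge1$ and all $j\le n$ with $s_n\le T$,
\[
\kappa_*(t_n-t_j)-Ch^{1/4}\le s_n-s_j\le t_n-t_j.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{tau}. For the lower bound take $\lambda=1$ and $\kappa=(1-h^{1/4})\kappa_*$. Then $h\|L\|\le\rho$ and $c\ge h^{1/4}$.

Let $0<x\le1$, so that $0\le J\le1-c$. Minimising $\Gamma$ over real values of $R$, and then using \eqref{Q}, gives
\[
\Gamma\ge\frac{(1-Q^2)(1-J^2)}{2x(1+QJ)}\ge c\,\frac{1-Q^2}{2x}\ge c\kappa\Big(1-\frac x6\Big)\Big(1-\frac x2\Big).
\]
Thus $\Gamma\ge c\kappa(1-x)_+$ on $[0,\rho]$. By Lemma \ref{lem:E}, step $l$ has $\mu(\Gamma)\ge c\kappa h(a(s_l)-Ch^{1/4})$. By \eqref{w}, \eqref{ghat} and Lemma \ref{lem:E},
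\[
|W(g_l)|\le Ch^{1/2},\qquad |W(g_{l+1})-W(\hat g_l)|\le Ch^{1/2}\|y_l\|.
\]
Put $G_l=E_l+W(g_l)/c$, so that $|G_l|\le Ch^{1/4}$. Dividing the inequality of Lemma \ref{lem:lyap} by $c$, we find
\[
\kappa h\big(a(s_l)-Ch^{1/4}\big)\le\int_{s_l}^{s_{l+1}}a\,ds+G_l-G_{l+1}+Ch^{1/4}\|y_l\|.
\]
Now divide by $a(s_l)$ and sum over $j\le l<n$. By \eqref{reg}, $1/a$ is bounded and has total variation at most $C$, so summation by parts bounds the contribution of the $G_l$ by $Ch^{1/4}$. With Lemma \ref{lem:apriori} we obtain
\[
(1-Ch^{1/4})\,\kappa\,(t_n-t_j)\le(1+Ch)(s_n-s_j)+Ch^{1/4}.
\]
Since $s_n-s_j\le T$, the result follows.
\end{proof}

\begin{corollary}\label{cor:steps}
Under Assumptions \ref{A1} and \ref{A2}, the clock passes $T$ after at most
\[
1+(T+Ch^{1/4})\max\Big\{\frac1h,\frac{\|L\|}{2m^2}\Big\}
\]
steps. If $h\|L\|\le2m^2$, then $\|u_n-u(t_n)\|\le Ch^{1/4}$ for $t_n\le T$.
\end{corollary}
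\begin{proof}
Take $j=0$ in Theorem \ref{thm:speed}. For the second statement use also Theorem \ref{thm:clock} and $\|u(t_n)-u(s_n)\|\le C(t_n-s_n)$.
\end{proof}

\subsection{First order below the threshold}

Below the threshold there is room to take $\lambda<1$, and this recovers the full order.

\begin{theorem}\label{thm:first}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $h\|L\|\le2(1-\varepsilon)m^2$ with $0<\varepsilon<1$. For all $S\ge1$ and $t_n\le T$,
\[
t_n-s_n\le Ch/\varepsilon,\qquad \|u_n-u(t_n)\|\le Ch/\varepsilon.
\]
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1/101$. Take $\lambda=1-\varepsilon$ and $\kappa=1/\lambda$, so that $\sigma=1$, $c=0$ and $h\|L\|\le\rho$.

On $[0,x_1]$, \eqref{Q} and the monotonicity of $Q$ give $1-QJ\ge\min\{1,1-Q\}\ge\frac12\min\{1,x\}$. On $(x_1,\rho]$ we have $1-QJ\ge0.01$. Together with \eqref{w}, this shows that $W^{1/2}$ is a norm with
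\[
\tfrac1{200}\|v\|_*^2\le W(v)\le2\|v\|_*^2.
\]
Next, $1+Q\ge2\varepsilon$ and $1+J\ge0.01$, so $\Gamma\ge\varepsilon xp^2/200$. Since $\mu(xp^2)=\|y\|_A^2$, Lemma \ref{lem:lyap} gives $W(\hat g_l)+\frac\varepsilon{200}\|y_l\|_A^2\le W(g_l)$.

By Lemma \ref{lem:step}(a) and (c), $\|y_l\|^2\le ChW(g_l)$. Then \eqref{ghat} gives $W(g_{l+1})^{1/2}\le W(\hat g_l)^{1/2}+ChW(g_l)^{1/2}$, and hence
\[
W(g_{l+1})+\frac\varepsilon{200}\|y_l\|_A^2\le(1+Ch)W(g_l).
\]
The assumptions imply $W(g_0)\le Ch$, so $\sum_{l<n}\|y_l\|_A^2\le Ch/\varepsilon$. From \eqref{err} we obtain $\|e_n\|\le Ch/\varepsilon^{1/2}$.

Since $1/(1+x)\ge(1-x)_+$, Lemmas \ref{lem:step}(c) and \ref{lem:E} give $D_l\ge h/C$. By Lemma \ref{lem:step}(a),
\[
t_n-s_n=h\sum_{l<n}(1-\tau_l)\le C\sum_{l<n}\|y_l\|_A^2\le Ch/\varepsilon.
\]
The bound on $u_n-u(t_n)$ follows from \eqref{reg}.
\end{proof}

\section{An example attaining the bound}\label{sec:ex}

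We construct data for which the Krylov method selects the Chebyshev polynomial $Q$ at every step.

\begin{theorem}\label{thm:example}
Let $m,S\ge1$, $0<\kappa<1$ and $h>0$. There is a problem \eqref{ode} with $N=m+1$, constant $F$ and $h\|L\|=2m^2/\kappa$, and a starting value, such that Assumptions \ref{A1} and \ref{A2} hold with $M=2$ and, for every $n$,
\[
\tau_n=\kappa,\qquad \|u_n-u(t_n)\|\ge(1-\kappa)t_n.
\]
\end{theorem}
\begin{proof}
Take $\lambda=1$, and let $\xi_j$ and $\Pi$ be as in the proof of Lemma \ref{lem:J}. Let $b_0,\dots,b_m$ be the unit vectors, and set
\[
hA=\mathrm{diag}(x_0,\dots,x_m),\qquad F\equiv b_0,\qquad u(t)=tb_0.
\]
Put $d_0=d_m=1$, $d_j=2$ otherwise, and $\gamma_j=(d_j/|\Pi(x_j)|)^{1/2}$, so that $\gamma_0=1$. We start from $u_0=-h\sum_{j\ge1}(\gamma_j/x_j)b_j$, which gives $g_0=\sum_{j\geq0}\gamma_jb_j$.

For $j\ge1$, \eqref{split} gives $|\Pi(x_j)|\ge|Q(x_j)-e^{-x_j}|\ge1-e^{-2}$, so $\gamma_j^2\le3$. By \eqref{sum}, $\sum_{j=1}^m1/x_j\le\frac12$. Hence $\|e_0\|_A^2\le\frac32h$ and $\|e_0\|^2\le\frac34h^2$. The other conditions in the assumptions are immediate.

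The sign of $\Pi(x_j)$ is $(-1)^j$. For every polynomial $q$ of degree less than $m$, the discrete orthogonality of $T_m$ at its extremal points gives
\[
\ip{g_0}{\Pi(hA)q(hA)g_0}=\sum_{j=0}^m(-1)^jd_j\,q(x_j)=0.
\]
So $\Pi$ is the orthogonal polynomial of degree $m$ for $\mu$, and the Ritz values are its zeros $\xi_1,\dots,\xi_m$. Both $R$ and $Q$ interpolate $e^{-x}$ at $0,\xi_1,\dots,\xi_m$. Thus $R=Q$ and $\tau_0=-Q'(0)=\kappa$.

As $F$ is constant, $z_0=0$ and $g_1=Q(hA)g_0=\sum_j(-1)^j\gamma_jb_j$. This vector has the same $\mu$ as $g_0$, so the argument repeats at every step. The $b_0$ component of $u_n$ is therefore $\kappa t_n$.
\end{proof}

\begin{corollary}
Fix $m,S\ge1$, $\rho>0$, $T>0$, $\Lambda\ge0$ and $M\ge2$. Consider all problems and starting values with $h\|L\|\le\rho$ that satisfy Assumptions \ref{A1} and \ref{A2}. Then $\max_{t_n\le T}\|u_n-u(t_n)\|\to0$ as $h\to0$, uniformly over this class, if and only if $\rho\le2m^2$.
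\end{corollary}
\begin{proof}
Combine Corollary \ref{cor:steps} with Theorem \ref{thm:example} for $\kappa=2m^2/\rho$.
\end{proof}

The exact solution issuing from $u_0$ stays within $h$ of $tb_0$. The error in the example is therefore made by the scheme, and the starting perturbation only triggers it. For $m=1$ the perturbation need not be specially chosen.

\begin{remark}
Take $m=1$ and $\rho=2/\kappa>2$ in the example, but start with $g_0=b_0+\gamma b_1$ for any $0<|\gamma|\le1$. Then $\tau_n\to\kappa$.
\end{remark}
\begin{proof}
For $0<\gamma\le(\rho-1)^{1/2}$ the Ritz value is $\theta=\rho\gamma^2/(1+\gamma^2)\le\rho-1$, and one step replaces $\gamma$ by $-\psi(\gamma)$, where $\psi(\gamma)=\gamma(\rho\phi(\theta)-1)>0$. On this interval $\psi(\gamma)/\gamma$ is strictly decreasing, and $\gamma\psi(\gamma)=1-\rho e^{-\theta}/(\rho-\theta)$ is strictly increasing. The fixed point $\gamma_*$ has $\phi(\theta)=\kappa$ and $\theta<\rho/2$. For $\gamma\le\gamma_*$, the bound $\theta\phi(\theta)^2\le\frac12$ gives
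\[
\psi(\gamma)^2\le\frac{\theta\phi(\theta)^2(\rho-1)^2}{\rho-\theta}\le\rho-1.
\]
For $\gamma\ge\gamma_*$ we have $\psi(\gamma)\le\gamma$, so the interval is invariant. The two monotonicity properties give $|\log(\psi(\gamma)/\gamma_*)|<|\log(\gamma/\gamma_*)|$ for $\gamma\ne\gamma_*$. By compactness the iterates of $\psi$ tend to $\gamma_*$.
\end{proof}

\section{Conclusions}

For symmetric negative semidefinite $L$, globally Lipschitz $F$ and data of bounded energy, a Krylov subspace that is too small causes an error in time. Up to terms that vanish with $\Delta t$, that error is known exactly from the Ritz values, and it is removed by assigning $u_n$ to $s_n$ in place of $n\Delta t$. For smooth, non-stationary data with $O(\Delta t)$ starting errors, the worst-case speed of the clock is $\min\{1,2m^2/(\Delta t\|L\|)\}$. Recycled substeps do not move the resulting threshold.

These are worst-case statements, and particular data may run faster. For $m\ge2$ we have not shown that arbitrarily small perturbations lead to the slow orbit of Section \ref{sec:ex}. The exponent $1/4$ in Theorem \ref{thm:speed} is not claimed to be optimal. Nonsymmetric $L$, which includes the advection examples of \cite{LS}, and the second order corrector of that paper are not covered.

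\begin{thebibliography}{99}
\bibitem{saad} Y. Saad, Analysis of some Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 29 (1992) 209--228.
\bibitem{HL} M. Hochbruck, C. Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 34 (1997) 1911--1925.
\bibitem{LS} G. J. Lord, D. Stone, New efficient substepping methods for exponential timestepping, arXiv:1608.02089 (2016).
\bibitem{verwer} J. G. Verwer, Explicit Runge--Kutta methods for parabolic partial differential equations, Appl. Numer. Math. 22 (1996) 359--379.
\bibitem{NW} J. Niesen, W. M. Wright, A Krylov subspace algorithm for evaluating the $\varphi$-functions appearing in exponential integrators, ACM Trans. Math. Software 38 (2012), article 22.
\bibitem{BK} M. A. Botchev, L. A. Knizhnerman, ART: adaptive residual-time restarting for Krylov subspace matrix exponential evaluations, arXiv:1812.10165 (2018).
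\bibitem{TS} P. Tranquilli, A. Sandu, Exponential-Krylov methods for ordinary differential equations, arXiv:1401.2125 (2014).
\bibitem{BSV} M. A. Botchev, G. L. G. Sleijpen, H. A. van der Vorst, Stability control for approximate implicit time stepping schemes with minimum residual iterations, Appl. Numer. Math. 31 (1999) 239--253.
\bibitem{LT} X. Li, S. J. Thomas, Christoffel--Darboux stabilized polynomial integrators, arXiv:2612.40332 (2026).
\bibitem{hairer} E. Hairer, Unconditionally stable explicit methods for parabolic equations, Numer. Math. 35 (1980) 57--68.
\bibitem{sottas} G. Sottas, Rational Runge--Kutta methods are not suitable for stiff systems of ODEs, J. Comput. Appl. Math. 10 (1984) 169--174.
\bibitem{ketcheson} D. I. Ketcheson, Relaxation Runge--Kutta methods: conservation and stability for inner-product norms, SIAM J. Numer. Anal. 57 (2019) 2850--2870.
\bibitem{ascher} U. M. Ascher, K. van den Doel, H. Huang, B. F. Svaiter, Gradient descent and fast artificial time integration, ESAIM Math. Model. Numer. Anal. 43 (2009) 689--708.
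\bibitem{HRS} L. Hucker, M. Rei\ss, T. Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv:2503.05542 (2025).
\bibitem{GM} G. H. Golub, G. Meurant, Matrices, Moments and Quadrature with Applications, Princeton University Press, 2010.
\end{thebibliography}
\end{document}
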